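# Undecidability of ODE Stability and Buffer Scaling for Backpressure Networks with Two Stages of Shared Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when backpressure stabilizes an acyclic network whose commodities have dedicated links but share finite, lossless buffers. In the ordinary differential equation (ODE) model of Wu, Wu and Modiano, with sharp or saturating rate functions, we prove that stability from all initial states is undecidable. This holds on a fixed topology in which every route meets at most two buffers and no commodity is overloaded. For Poisson arrivals and exponential transmission times, we prove that it is undecidable whether some common integer multiple of given buffer sizes makes the network positive recurrent. When such a multiple exists, the least one has no computable upper bound. If every route meets exactly one buffer, we give a necessary and sufficient condition for stability of the sharp ODE model, which can be checked in polynomial time.

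## I. Introduction

A lossless network stops transmitting to a node whose buffer is full. If several commodities share that buffer, the backlog of one reduces the service of the others. Congestion can then persist even when the links have enough capacity for all the traffic.

With unbounded buffers, backpressure stabilizes every strictly feasible load [2]. Finite-buffer versions were developed for networks that reserve separate space for each commodity [3], [4]. For a single commodity, monotonicity gives a general stability theory [5].

Wu, Wu and Modiano [1] introduced an ODE framework that also allows shared buffers. Their aim is to reduce stability to a test for an equilibrium point. They calculate how one commodity displaces others from a single shared buffer, and leave general shared-buffer networks and necessary conditions for stability open.

We determine where an exact stability test for their backpressure policy ceases to exist. Call a network *$k$-stage* if every route meets at most $k$ finite buffers. Our contributions are as follows.

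(i) On a fixed two-stage topology, ODE stability is undecidable, although all loads are strictly feasible (Theorem 1). This covers the sharp limit used for shared buffers in [1], as well as rate functions that saturate.

(ii) In the Markovian packet model on a fixed two-stage topology, it is undecidable whether scaling all buffers by some common integer factor gives stability. The factor required can be at least the halting time of a given computation (Theorem 2).

(iii) For one-stage networks with any number of shared buffers and multipath routing, stability of the sharp ODE has an explicit polynomial-time test (Theorem 3).

Undecidability in queueing goes back to Gamarnik [6]. Gamarnik and Katz proved it, for a prescribed initial state, for deterministic priority networks with dropping [7] and for the Skorokhod problem [8]. The networks in [7] contain the cyclic Rybko–Stolyar network [9], whereas subcritical feedforward networks with unbounded buffers are stable under work-conserving policies (see the discussion in [7]). Our networks are acyclic and use neither priorities nor dropping. Their commodities interact only through buffer space.

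Undecidability over all initial states is known for saturated linear systems [10] and polynomial vector fields [11], [12]. Closest in method is the work of Baeumer and Kresin on ReLU Hawkes processes [13], which also controls Poisson noise. We use Hooper's recursive simulation [14], the standard real encoding of stacks [15], and the strategy of [10] of driving invalid encodings to zero. The new steps are the realization of a piecewise linear iteration by buffer sharing, from every initial state, and the use of a buffer's blocking probability as a timer.

## II. Multi-Commodity System

### A. Basic Setting

The network is a directed acyclic graph. Each commodity $v$ has its own source, destination and links, and an arrival rate $\lambda_v>0$. Source buffers are unbounded. An internal node $j$ has a shared buffer of size $b_j$.

Let $q_j^v\ge0$ be the backlog of $v$ at $j$, and require $Q_j:=\sum_vq_j^v\le b_j$. We write $x_v$ for the backlog at the source of $v$ and $\|\mathbf q\|$ for the total backlog.

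A link $(i,j)$ of commodity $v$ with capacity $c_{ij}^v$ transmits at rate $g_{ij}^v=c_{ij}^v\alpha_{ij}^v\beta_j$, where $\alpha_{ij}^v,\beta_j\in[0,1]$ and

$$
\alpha_{ij}^v=1\ \text{ if } q_i^v\ge q_j^v+1,\qquad
\alpha_{ij}^v=0\ \text{ if } q_i^v<q_j^v,\qquad
\beta_j=1\ \text{ if } Q_j\le b_j-1. \tag{1}
$$

Destinations have zero backlog and $\beta=1$.

**ODE model.** A trajectory is a Lipschitz path of feasible backlogs that satisfies flow conservation almost everywhere, for measurable $\alpha,\beta$ obeying (1). Two policies are of particular interest.

- *Saturating backpressure* has $\alpha_{ij}^v=\phi(q_i^v-q_j^v)$ and $\beta_j=\phi(b_j-Q_j)$. Here $\phi$ is nondecreasing and Lipschitz, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$.
- *Sharp backpressure* requires in addition to (1) that $\alpha_{ij}^v=1$ whenever $q_i^v>q_j^v$, and $\beta_j=1$ whenever $Q_j<b_j$. This is the infinite-gain limit in [1, Section III-D].

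Sharp trajectories exist from every state. To obtain one, let $\phi$ steepen, and take a uniform limit of the paths and weak limits of $g$ and $\beta$.

**Definition 1.** The ODE model is *stable* if one constant bounds $\limsup_{t\to\infty}\|\mathbf q(t)\|$ for all trajectories of the policy.

**Packet model.** Backlogs are integers and arrivals are Poisson. A packet crosses a link at rate $g_{ij}^v$, with $\alpha_{ij}^v=\mathbf 1\{q_i^v>q_j^v\}$ and $\beta_j=\mathbf 1\{Q_j<b_j\}$. A packet at the last occupied node in topological order can always move. Hence the chain is irreducible on the states reachable from the empty state.

### B. Stability Results

Fix a two-counter machine $M$ for which halting on input $m\ge1$ is undecidable [16]. Let $H(m)\in\{1,2,\dots,\infty\}$ be its halting time. A network is *strictly feasible* if each $\lambda_v$ is below the maximum flow through the links of $v$.

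**Theorem 1.** *There are a fixed two-stage topology and an algorithm that, given $m$, outputs rational capacities, arrival rates and buffer sizes of a strictly feasible network with the following properties.*

1. *If $H(m)<\infty$, the ODE model is stable under every policy obeying (1).*
2. *If $H(m)=\infty$, there is an initial state from which every trajectory is unbounded.*

*In particular, stability is undecidable for sharp backpressure and for each saturating backpressure policy.*

The same conclusion follows if stability only means that every trajectory is bounded, as in [1].

**Theorem 2.** *There are a fixed two-stage topology and an algorithm that, given $m$, outputs rational capacities and arrival rates of a strictly feasible network, together with positive integers $b_j^0$. For integers $b\ge1$, the packet model with buffer sizes $b\,b_j^0$ has the following properties.*

1. *It is transient whenever $b<H(m)$.*
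2. *If $H(m)<\infty$, it is positive recurrent for all sufficiently large $b$.*

*Hence the existence of a stabilizing $b$ is undecidable. When one exists, the least one is not bounded by any computable function of the network data.*

**Remark.** Under sharp backpressure, all these networks have a locally attracting equilibrium. Suppose no buffer is full, and consider the nodes where a commodity's backlog is largest and positive. They receive nothing from other nodes and saturate every link leaving their set. By strict feasibility, the largest backlog falls at a rate bounded away from zero. Thus the empty state attracts a neighborhood in finite time, and it attracts every state if the buffers are unbounded.

## III. Two-Stage System

We build a network that applies the maps $y\mapsto(A_ky)^+$ cyclically, for any rational $n\times n$ matrices $A_0,A_1,A_2$. We then choose the matrices to simulate $M$.

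### A. Basic Setting

Let $B=Kh$, where $K$ is a large integer constant and $h\ge1$ is an integer.

**Gates.** A *gate* $\gamma$ consists of a node $U$ of size $2B$ and a node $V$ of size $B$. The following commodities use it.

- One *driver* has the route source $\to U\to V\to$ destination, with capacities $4,2,1$.
- At most one *inhibitor* has the route source $\to U\to$ destination, with capacities $16,1$.
- Each *target* $v$ has the route source $\to V\to$ destination, with capacities $w_{v\gamma}$ and $w_{v\gamma}+1$. We call $\gamma$ an *input* of $v$ with weight $w_{v\gamma}$.

A backlogged driver fills $V$ and obstructs the targets, unless a backlogged inhibitor displaces it from $U$. The *signal* of the gate on an interval $J$ is
$$\sigma_\gamma(J)=\int_J(1-\beta_V)\,dt.$$

**The network.** There are three layers of commodities, indexed by $k$ modulo $3$. Layer $k$ contains $P_i^k,R_i^k,X_i^k$ for $1\le i\le n$, and one commodity $Z^k$. Put $\omega=784/W$, where the integer $W\ge30$ is so large that $\omega(1+|(A_k)_{li}|)\le1/n$ for all entries. The gates are as follows, with $l$ ranging over $1,\dots,n$.

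| Gate | Driver | Inhibitor | Targets and weights |
|---|---|---|---|
| $\mathsf C_i^k$ | $P_i^k$ | $R_i^k$ | $X_i^k$ and $Z^k$: $W$ |
| $\mathsf D_i^k$ | $X_i^k$ | none | $P_l^{k+1}$: $\omega(1+(A_k)_{li}^+)$; $R_l^{k+1}$: $\omega(1+(A_k)_{li}^-)$; $Z^{k+1}$: $1/n$ |
| $\mathsf F^k$ | $Z^k$ | $Z^{k-1}$ | $P_l^{k+1}$, $R_l^{k+1}$ and $Z^{k+1}$: $30$ |

Set $\lambda_v=\sum_\gamma w_{v\gamma}-d_v$, where
$$d_P=d_X=13,\qquad d_R=49/4,\qquad d_Z=9.$$
These rates are positive, and the target routes alone make them strictly feasible. The topology depends only on $n$.

**The timer.** In the packet model only, $X_1^0$ has $d=12$ and one extra route. This route passes through a private node of size $b\le B$, with entry capacity $1$ and exit capacity $4$. Put
$$\eta=\frac{3}{4^{b+1}-1}.$$
In the ODE model put $\eta=0$. Let $\Theta$ be the diagonal matrix that multiplies the first coordinate by $14/(14-\eta)$ and fixes the others.

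**Error terms.** Constants in $O(\cdot)$ depend only on the matrices and rates. They do not depend on buffer sizes, initial states or time. Each arises from finitely many explicit inequalities, so it has a computable upper bound.

Let $N\ge\max(1,\|\mathbf q(0)\|)$. For a horizon $T\ge N$, set
$$
E=E(T)=\begin{cases}B&\text{in the ODE model,}\\ B+\delta T+T^{3/4}&\text{in the packet model,}\end{cases}
$$
where $\delta=e^{-\kappa h}$ and the constant $\kappa>0$ is chosen in Appendix A. In the ODE model we take $h=1$ and put $\delta=0$.

The packet analysis uses finitely many martingales: the compensated arrival and link counts, and the Dynkin martingales of the functions in Appendix A. Each has variance $O(t)$. Let $\Omega_N$ be the event that, for every $T\ge N$, all of them are bounded in absolute value by $T^{3/4}$ on $[0,T]$. Doob's inequality on dyadic horizons gives
$$\Pr(\Omega_N)\ge1-O(N^{-1/2}). \tag{2}$$
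All pathwise statements about the packet model are made on $\Omega_N$.

### B. Stability Analysis

#### 1) Local Result

Let $J=[s,t)\subseteq[0,T]$. A property holds *usually* on $J$ if it fails on a set of times of measure $O(E)$. On $J$, we call

- a commodity *high* if $x_v>2B+1$ throughout;
- a commodity *low* if usually $x_v\le c_0h$, with the integer constant $c_0$ from Appendix A;
- a gate *silent* if usually $\beta_V=1$;
- a gate *on* if $\sigma_\gamma(J')=|J'|/2+O(E)$ for every subinterval $J'$.

The next two lemmas are proved in Appendix A.

**Lemma 1.** *The following hold on $J$, with all flows stated up to $O(E)$.*

(a) *If a gate's inhibitor is high, the gate is silent and the inhibitor's route carries $|J|$. If the driver is also high, its route carries $|J|/4$.*

(b) *If the driver is low, the gate is silent.*

(c) *If the driver is high and the inhibitor is low or absent, the gate is on and the driver's route carries $|J|$.*

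(d) *If $X_1^0$ is high, the timer route carries $(1-\eta)|J|$.*

Let $o_v(J)$ be the flow from the source of $v$ into its driver, inhibitor and timer routes. Each such route contains a link of capacity $1$, so it carries at most $|J|+O(E)$.

**Lemma 2.** (a) *Every commodity satisfies*
$$x_v(t)-x_v(s)\ge-d_v|J|+\sum_\gamma w_{v\gamma}\sigma_\gamma(J)-o_v(J)-O(E), \tag{3}$$
*with equality up to $O(E)$ if $v$ is high on $J$.*

(b) *Suppose all inputs of $v$ are silent on $J$, except for some of total weight at most $1$. Then*
$$x_v(t)\le(x_v(s)-|J|/4)^++O(E),$$
*and $v$ is low on $[s+4x_v(s),t)$. In particular, if $x_v(s)=O(E)$, then $v$ is low on $J$ and $x_v$ remains $O(E)$.*

#### 2) Global Result

Let $v\ne Z^k$ belong to layer $k$. Every input of $v$ is an input of $Z^k$ with at least the same weight. Also $d_v\ge12$, while $Z^k$ has $d=9$ and two routes counted in $o_{Z^k}$. By (3), the difference $x_v-x_{Z^k}$ falls by at least $|J|-O(E)$ on any interval where $v$ is high. Applying this to the maximal such interval ending at $t$ gives
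$$x_v(t)\le x_{Z^k}(t)+(x_v(0)-x_{Z^k}(0)-t)^++O(E). \tag{4}$$
So from time $N$ on, $Z^k$ dominates its layer up to $O(E)$.

Let $t_0$ be the first time $t\ge N$ at which some $Z^k$ is not high. Rename the layers cyclically so that this commodity is $Z^{-1}$. Let $t_{j+1}$ be the first time $t\ge t_j$ at which $Z^j$ is not high. *Phase $j$* is the possibly empty interval $I_j=[t_j,t_{j+1})$. Define
$$
z_j=x_{Z^j}(t_j),\qquad (y_j)_i=\big(x_{P_i^j}(t_j)-x_{R_i^j}(t_j)\big)^+,\qquad T_j=N+t_j,\qquad E_j=E(T_j).
$$
Let $\Theta_j=\Theta$ if layer $j$ contains the timer, and let $\Theta_j$ be the identity otherwise.

An initial state is *prepared* if only the sources of the $P_i^0$ and $Z^0$ are occupied and $x_{Z^0}=\max_i x_{P_i^0}$. For a prepared state, domination holds from time zero. We then take $t_0=0$ and do not rename the layers.

**Lemma 3.** *Suppose $B/N$ and $\delta$ are below a sufficiently small constant. Then $t_0=O(N)$, and for all $j\ge0$,*
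$$|I_j|=O(z_j+E_j),\qquad T_{j+1}=O(T_j). \tag{5}$$
*For $j\ge2$, and for all $j\ge0$ if the initial state is prepared,*
$$\|\mathbf q(t_j)\|=O(z_j+E_j), \tag{6}$$
$$y_{j+1}=(A_j\Theta_jy_j)^++O(E_j), \tag{7}$$
$$z_{j+1}\le\tfrac23z_j+O(\|y_j\|+E_j). \tag{8}$$

*Proof.* Suppose all three $Z^k$ stay high from time $N$. Then all $\mathsf F$-gates are silent, so Lemma 2(b) makes every $P_i^k$ low after a further time $O(N)$. The $\mathsf C$-gates are then silent, and by (3) each $Z^k$ falls at rate at least $8$, up to $O(E)$. This situation therefore lasts for time $O(N+E)$. Since $E(T)/T$ is small, a horizon equal to a large constant times $N$ shows that $t_0=O(N)$.

Now consider phase $j$, at first truncated at the horizon.

*Step 1: Layer $j-1$ stays low.* By (4), its backlogs are $O(E)$ at $t_j$. Its input $\mathsf F^{j-2}=\mathsf F^{j+1}$ is silent, because the inhibitor $Z^j$ is high. Its $\mathsf D$-inputs have total weight at most $1$ at each commodity.

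By Lemma 2(b), the $P_i^{j-1}$ and $R_i^{j-1}$ are low. Hence the $\mathsf C_i^{j-1}$ are silent, and so the $X_i^{j-1}$ and $Z^{j-1}$ are low. The whole layer remains $O(E)$. By Lemma 1, the gates $\mathsf D_i^{j-1}$ and $\mathsf F^{j-1}$ are silent, and $\mathsf F^j$ is on.

*Step 2: The phase ends.* The only inputs of $Z^j$ that need not be silent are the $\mathsf C_i^j$. Equality in (3) gives
$$9|I_j|\le z_j+W\sum_i\sigma_{\mathsf C_i^j}(I_j)+O(E). \tag{9}$$
By (4) and Lemma 2(b), the $P_i^j$ are low after time $O(z_j+E)$. Hence the sum in (9) is $O(z_j+E)$.

Also $z_j=O(T_j)$, by counting arrivals. So the phase ends before a horizon equal to a large constant times $T_j$. For that horizon $E=O(E_j)$, which proves (5).

*Step 3: Layer $j+1$ is loaded.* Since $\mathsf F^j$ is on, it contributes $15$ per unit time in (3). Thus all $P_l^{j+1}$ and $R_l^{j+1}$ rise at rate at least $1$, up to $O(E)$. They are high after time $O(E)$. Consequently the $\mathsf C_l^{j+1}$ are silent, and each $X_l^{j+1}$ gains at most $O(E)$.

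While $P_l^{j+1}$ and $R_l^{j+1}$ are both high, their negative terms in (3) agree, since $13+\frac14=\frac{49}4+1$. Their difference therefore increases over the phase by
$$\omega\sum_i(A_j)_{li}\,\sigma_{\mathsf D_i^j}(I_j)+O(E). \tag{10}$$
Applying (3) on the maximal final subinterval where $Z^{j+1}$ is high gives
$$z_{j+1}\le x_{Z^{j+1}}(t_j)+6|I_j|+\sum_i\sigma_{\mathsf D_i^j}(I_j)+O(E). \tag{11}$$

Now let $j\ge2$. Step 1 for phase $j-1$ shows that layer $j+1$ is $O(E)$ at $t_j$. Step 1 for phase $j-2$ and Step 3 for phase $j-1$ show that every $X_i^j$ is $O(E)$ at $t_j$. For a prepared state, the initial condition replaces the missing phases. Together with (4), this proves (6). Only two earlier phases are used, so the constants do not depend on $j$.

*Step 4: Layer $j$ is read.* Fix $i$ and omit the indices $i,j$. In particular, $y$ denotes $(y_j)_i$. Define three times, each truncated at $t_{j+1}$:

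- $r_1$ is the first time in the phase when $P$ or $R$ is not high;
- $r_2$ is the first time from $r_1$ on when $P$ is not high;
- $r_3$ is the first time from $r_2$ on when $X$ is not high.

At each of these times the commodity concerned has backlog $O(E)$. If the time is truncated, this follows from (4).

Before $r_1$, the gate $\mathsf C$ is silent and $P,R$ fall at equal rates. Hence $x_P(r_1)=y+O(E)$. If $r_2>r_1$, then $R$ is low from $r_1$ on. In that case $\mathsf C$ is on during $[r_1,r_2)$ and $P$ falls at rate $14$. In all cases,
$$r_2-r_1=y/14+O(E).$$
After $r_2$, the commodity $P$ is low and $\mathsf C$ is silent.

It follows that $X$ is low before $r_1$ and after $r_3$. On $[r_1,r_2)$ it rises at rate at least $W/2-14\ge1$, up to $O(E)$. Thus it is high on $[r_1,r_3)$, apart from an initial piece of length $O(E)$. Its backlog is $O(E)$ at both ends, so equality in (3) gives
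$$\tfrac W2(r_2-r_1)=14(r_3-r_1)+O(E).$$
For the commodity with the timer, $14-\eta$ replaces $14$ on the right. Restoring the indices, Lemma 1 yields
$$\sigma_{\mathsf C_i^j}(I_j)=\frac{(y_j)_i}{28}+O(E),\qquad \sigma_{\mathsf D_i^j}(I_j)=\frac{(\Theta_jy_j)_i}{\omega}+O(E).$$
Now (10) gives (7), and (9) and (11) give (8). ∎

### C. Choice of the Matrices

A *stack machine* has a finite control and finitely many stacks, each holding an infinite word. A step reads the control state and the top symbols. It then stops, or changes the state and performs at most one operation on each stack. The operations are pushing a symbol, popping a symbol, pushing $1^m$, and popping $1^m$. The last operation stops the machine if that word is absent.

**Lemma 4.** *There is a stack machine, with control and alphabet independent of $m$, that has the following properties.*

(a) *From its start configuration, in which every stack is $\#^\infty$, it makes at least $H(m)-1$ steps and never pops an initial symbol.*

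(b) *If $H(m)<\infty$, it stops within a bounded number of steps from every configuration.*

The proof is in Appendix B.

**Affine rules.** Identify symbols and control states with digits in $\{3,6,\dots,3r\}$. Put
$$\Lambda=3r+3,\qquad\Gamma=\Lambda^m,\qquad G=4\Gamma.$$
Encode a word $d_0d_1\cdots$ by $\sum_id_i\Lambda^{-i}$, which lies in $[d_0,d_0+1-2/\Lambda]$. Pushing $d$ is the map $\xi\mapsto d+\xi/\Lambda$, and popping is its inverse.

A configuration is now a vector $\xi$. Each non-stopping combination of state and top symbols gives a *rule* $\rho$. Its *box* is the product of the corresponding intervals $[d-1,d+1]$, and its step is a coordinatewise affine map $f_\rho$.

In the packet model we add a timer coordinate, stored as $1+u$. The existing rules require $u\in[-\frac12,\frac12]$ and send $u$ to $4u$. One further *reset rule* requires $u\in[\frac34,2]$ and all other coordinates in $[2,3r+1]$. It maps its box to the start configuration with $u=0$.

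When enlarged by $1/10$ in every coordinate, the boxes remain disjoint and lie in the open positive orthant. An *orbit* is a sequence of points in enlarged boxes, each obtained from the previous one by its rule.

If $H(m)<\infty$, orbits have bounded length. To see this, decode a real number by reading and popping digits for as long as it lies in an enlarged digit interval, and then append $\#^\infty$. Pushing $d$ onto a number in such an interval gives a number in $(d,d+1)$, and so prefixes $d$ to its decoded word. A pop between two points of an orbit is such a push read backwards. Hence an orbit without resets decodes to a run, and Lemma 4(b) applies. There is at most one reset, because $u=0$ afterwards.

Put $\eta'=14\eta/(14-\eta)$, and let $\mathbf u$ be the unit vector of the timer coordinate. Terms containing $\mathbf u$ are absent in the ODE model.

**Lemma 5.** *One can compute rational $n\times n$ matrices $A_0,A_1,A_2$, with $n$ independent of $m$, and a linear map $\pi(y)=(e,e^*,\zeta)$, such that $A_0y$ depends only on $\pi(y)$ and the map*
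$$\Psi(y)=\big(A_2(A_1(A_0y)^+)^+\big)^+,\qquad y\ge0,$$
*has the following properties.*

(a) *If $H(m)<\infty$, some iterate of $\Psi$ is identically zero.*

(b) *If $e>0$, $e^*\ge e/2$, and $\zeta/e$ lies in the box of $\rho$, then*
$$\pi(\Theta\Psi(y))=Ge\,\big(1,\,1,\,f_\rho(\zeta/e)^++\eta'\mathbf u\big).$$

*Proof.* For a rule $\rho$ with box $\prod_i[l_i,l_i']$, define
$$
\nu_\rho=(e/2-e^*)^++\sum_i\big[(l_ie-\zeta_i)^++(\zeta_i-l_i'e)^+\big],\qquad \chi_\rho=(\nu_\rho-e/20)^+.
$$
The expression $ef_\rho(\zeta/e)$ extends to a linear function of $(e,\zeta)$. For $e,e^*\ge0$, put $\Phi=\sum_\rho\Phi_\rho$, where
$$
\Phi_\rho(e,e^*,\zeta)=\Big((e-K_1\chi_\rho)^+,\ (e-20\nu_\rho)^+,\ \big(ef_\rho(\zeta/e)-K_1\chi_\rho\mathbf 1\big)^+\Big).
$$
If $\nu_\rho\ge e/10$, then $\chi_\rho\ge\max(e/20,\nu_\rho/2)$. Since $|\zeta_i|\le l_i'e+\nu_\rho$, we can compute a constant $K_1$ that makes $\Phi_\rho=0$ in this case. If $\nu_\rho<e/10$, then $\zeta/e$ lies in the enlarged box of $\rho$. Thus at most one summand is nonzero.

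Suppose $\Phi^2(e,e^*,\zeta)\ne0$. The active rule must have $\nu_\rho<e/20$. Otherwise the new $e^*$ is zero, and every rule vanishes at the next step. Therefore $e$ is preserved, and $\zeta/e$ is sent to $f_\rho(\zeta/e)^+$. This point lies in an enlarged box, so it is positive and equals $f_\rho(\zeta/e)$. Long nonzero runs of $\Phi$ thus give long orbits. If $H(m)<\infty$, some iterate of $\Phi$ is therefore zero.

Let $y$ contain one triple for each rule, and let $\pi(y)$ be their sum. We let $\Psi(y)$ list the triples $G\Phi_\rho(\pi(y))$. This takes three layers: the first computes the summands of $\nu_\rho$, the second computes $\nu_\rho$ and $\chi_\rho$, and the third computes $G\Phi_\rho$. The coordinates of $\pi(y)$ are carried along through their positive and negative parts. We pad the matrices with zeros to a common size.

In the packet model, reserve the first two coordinates of $y$, and let $\Psi$ set both to $Ge$. Let $\pi$ add $14$ times the first minus $14$ times the second to the timer coordinate of $\zeta$.

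In both models $\pi\circ\Psi=G\,\Phi\circ\pi$, and $\Phi$ is positively homogeneous. This gives (a). Under the hypothesis of (b), we have $\nu_\rho=0$, and applying $\Theta$ adds exactly $Ge\eta'$ to the timer coordinate. ∎

### D. Proof of Theorems 1 and 2

Use the matrices of Lemma 5. In the ODE model $B=K$. In the packet model take $h=Lb$, with the integer $L$ fixed below. Its base buffer sizes are then $1$, $KL$ and $2KL$.

**Instability.** Assume $H(m)=\infty$ in the ODE model, or $b<H(m)$ in the packet model.

Let $\bar\xi_0$ be the start configuration, with $u=\eta'$ in the packet model. Define $\bar\xi_{k+1}=f_\rho(\bar\xi_k)+\eta'\mathbf u$, where $\rho$ is the rule whose box contains $\bar\xi_k$. In the ODE model this is the infinite run of Lemma 4(a). In the packet model the timer takes the values
$$u_k=\eta'\,\frac{4^{k+1}-1}{3},\qquad 0\le k\le b.$$
Thus $u_k<0.26$ for $k<b$, and $u_b\in[1,1.02]$. The sequence makes $b$ machine steps, resets, and repeats forever. In both models each $\bar\xi_k$ is at distance at least $1/\Lambda$ from the boundary of its box.

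Choose a prepared integer state with $\pi(\Theta y_0)=e_0(1,1,\bar\xi_0)$, where $e_0$ is large. To do so, put $e_0$ times the start triple in one block of $y_0$, and put $e_0$ in each reserved coordinate. Then $N=\|\mathbf q(0)\|$ is proportional to $e_0$. Write
$$\pi(\Theta y_{3k})=(e_k,e_k^*,e_k\xi_k),\qquad\varepsilon_k=E_{3k}/e_k.$$
We prove by induction on $k$ that
$$\|\xi_k-\bar\xi_k\|_\infty\le1/\Lambda,\qquad e_k^*\ge e_k/2, \tag{12}$$
and that $e_{i+1}\ge2\Gamma e_i$ and $\varepsilon_i\le1$ for all $i<k$.

Suppose these statements hold up to $k$. For $j<3k$, both $\|y_j\|$ and $E_j$ are $O(e_{\lfloor j/3\rfloor})$. Summing (8) and then (5) gives $T_{3k}=O(N+\sum_{i<k}e_i)=O(e_k)$. Consequently,
$$
\varepsilon_k=\begin{cases}O\big((2\Gamma)^{-k}B/N\big)&\text{in the ODE model,}\\ O\big(\delta+B/N+N^{-1/4}\big)&\text{in the packet model.}\end{cases}
$$
Three applications of (7), together with Lemma 5(b), give
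$$(e_{k+1},e_{k+1}^*,e_{k+1}\xi_{k+1})=Ge_k\big(1,1,f_\rho(\xi_k)^++\eta'\mathbf u\big)+O(\varepsilon_ke_k).$$
For small $\varepsilon_k$, this proves all the inductive claims except the first inequality in (12). It also shows that the step adds an error $O(\varepsilon_k)$ to $\xi_{k+1}$.

In the ODE model, an error in a stack is amplified by at most $\Lambda$ to the power of the subsequent net decrease in its height. After step $i$ the stack contains at most $mi$ symbols above its initial level, and it never goes below that level. The amplification is therefore at most $\Gamma^i$. Errors in the control coordinate are erased at each step. The total error is
$$O\Big(\sum_i\Gamma^{i+1}(2\Gamma)^{-i}B/N\Big)=O(B/N).$$

In the packet model, each step amplifies errors by at most $\Gamma$, and a reset erases them. The total error is
$$O\big(\Gamma^{b+1}(e^{-\kappa Lb}+B/N+N^{-1/4})\big).$$
Since $\Gamma^{b+1}e^{-\kappa Lb}\le(\Gamma^2e^{-\kappa L})^b$, we can compute one $L$ that makes the first contribution at most $1/(2\Lambda)$ for every $b\ge1$. We also take $L$ large enough for all the preceding smallness requirements on $\delta$. Choosing $N$ large completes the induction in both models.

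Thus $e_k\to\infty$. Every ODE trajectory from the prepared state is unbounded. In the packet model, on $\Omega_N$, we have $t_j\to\infty$, and some $Z^j$ is high at every time. By (2), the chain avoids the empty state forever with positive probability. It is therefore transient.

**Stability.** Assume $H(m)<\infty$, and start from any state with $N=\|\mathbf q(0)\|$ large. The constants $C_1,C_2,C_3$ below may depend on $H(m)$, but not on $b$ or $N$.

By Lemma 5(a), there is an $\ell$ such that the composition of any $\ell$ consecutive maps $y\mapsto(A_jy)^+$ is zero. These maps are Lipschitz, and $\Theta$ differs from the identity by $O(\eta)$. Hence (5) and (7) give
$$z_{\ell+2}\le C_1N,\qquad \|y_j\|\le C_1(E_j+\eta T_j)\quad\text{for } j\ge\ell+2.$$
By (5), (6) and (8), there is an index $j_*$, independent of $b$ and $N$, such that $t_{j_*}\le C_2N$ and
$$\|\mathbf q(t_{j_*})\|\le N/4+C_3\big(B+N^{3/4}+(\delta+\eta)N\big).$$
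In the ODE model $\delta+\eta=0$. In the packet model it tends to zero as $b\to\infty$, so fix any sufficiently large $b$. There is then an $N_1$ such that every initial backlog $N\ge N_1$ is halved within time $C_2N$.

Every ODE trajectory therefore reaches $\{\|\mathbf q\|\le N_1\}$. Each later excursion from this set lasts at most $C_2N_1$. Since the arrival rates are bounded, the model is stable.

In the packet model, let $\tau$ be the first time the backlog is at most $N/2$, truncated at $C_2N$. By (2) and the Cauchy–Schwarz inequality,
$$\mathbb E\|\mathbf q(\tau)\|\le N/2+o(N)\le3N/4$$
for $N\ge N_1$, after increasing $N_1$ if necessary. Iterating with the strong Markov property bounds the mean hitting time of the finite set $\{\|\mathbf q\|<N_1\}$ by $4C_2N$. The chain is irreducible with bounded rates, so it is positive recurrent.

Finally, the least stabilizing $b$ is at least $H(m)$. A computable upper bound on it would decide whether $M$ halts on $m$. ∎

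## IV. Shared Buffer Case Study: One-Stage Switched Networks

Suppose every route has the form source $\to j\to$ destination. A commodity $v$ may use several nodes $j$, with entry capacities $c_{vj}$ and exit capacities $\mu_{vj}$. For a set $S$ of commodities, define
$$
\beta_j(S)=\min\Big(\{1\}\cup\{\mu_{vj}/c_{vj}:v\in S\text{ uses }j\}\Big),\qquad r_v(S)=\sum_jc_{vj}\beta_j(S).
$$

**Theorem 3.** *Under sharp backpressure, this ODE model is stable if and only if every nonempty set $S$ contains a commodity $v$ with $\lambda_v<r_v(S)$. In that case every trajectory becomes empty in finite time. For rational data, the condition can be checked in polynomial time.*

*Proof.* Suppose $\lambda_v\ge r_v(S)$ for every $v$ in a nonempty set $S$. Start these sources with a large backlog $N$. While their backlogs exceed all buffer sizes,
$$c_{vj}\int_0^t\beta_j\,ds\le\mu_{vj}t+b_j\qquad(v\in S).$$
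Hence $\int_0^t\beta_j\,ds$ exceeds $\beta_j(S)t$ by at most a constant independent of $N$. Each source in $S$ therefore stays above $N$ minus a constant forever, and the model is not stable.

Conversely, assume the condition. Suppose all commodities outside a nonempty set $S$ are empty from some time on. We claim that $\beta_j\ge\beta_j(S)$ almost everywhere after that time. This is clear when $j$ is not full. At almost every time when it is full, $Q_j$ and all zero backlogs have derivative zero. Summing flow conservation over the nonempty set $\Pi\subseteq S$ of commodities present at $j$ gives
$$\sum_{v\in\Pi}\mu_{vj}\le\beta_j\sum_{v\in\Pi}c_{vj},$$
which proves the claim.

Choose $v\in S$ with $\lambda_v<r_v(S)$. When $x_v>0$, its route through $j$ delivers at rate $\mu_{vj}$ if $q_j^v>0$, and almost everywhere at rate $c_{vj}\beta_j$ otherwise. Its total delivery rate is thus at least $r_v(S)$. When $x_v=0$, each positive $q_j^v$ has no inflow and falls at rate $\mu_{vj}$, while the zero backlogs have derivative zero almost everywhere.

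So the total backlog of $v$ falls at a rate bounded away from zero whenever it is positive. It empties and stays empty. Induction, starting from the set of all commodities, empties the network.

To test the condition, start with all commodities and repeatedly delete one with $\lambda_v<r_v(S)$. Since $r_v(S)$ cannot decrease when $S$ shrinks, this procedure deletes every commodity exactly when the condition holds. ∎

For a single buffer and $S=\{\ell,p\}$ with $c_\ell/\mu_\ell>c_p/\mu_p>1$, we obtain $r_p(S)=\mu_\ell c_p/c_\ell$. This is the displacement threshold found in [1, Section III-D].

## V. Conclusion

For sharp backpressure in the ODE model, one stage of shared buffers admits an exact and efficient stability test, while two stages admit no algorithmic test. In the packet model, two stages make the existence of a stabilizing common buffer scale undecidable.

Our proofs do not cover the logistic rate functions of [1] at finite gain, since these never saturate. They also leave open whether positive recurrence is decidable for one given vector of buffer sizes, and how small the fixed topology can be.

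## References

[1] X. Wu, D. Wu and E. Modiano, "An ordinary differential equation framework for stability analysis of networks with finite buffers," arXiv:2411.03780.

[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, 1992.

[3] P. Giaccone, E. Leonardi and D. Shah, "Throughput region of finite-buffered networks," *IEEE Trans. Parallel Distrib. Syst.*, 2007.

[4] L. B. Le, E. Modiano and N. B. Shroff, "Optimal control of wireless networks with finite buffers," *IEEE/ACM Trans. Netw.*, 2012.

[5] G. Como, E. Lovisari and K. Savla, "Throughput optimality and overload behavior of dynamical flow networks under monotone distributed routing," *IEEE Trans. Control Netw. Syst.*, 2015.

[6] D. Gamarnik, "On deciding stability of constrained homogeneous random walks and queueing systems," *Math. Oper. Res.*, 2002.

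[7] D. Gamarnik and D. Katz, "On deciding stability of multiclass queueing networks under buffer priority scheduling policies," *Ann. Appl. Probab.*, 2009.

[8] D. Gamarnik and D. Katz, "Stability of Skorokhod problem is undecidable," arXiv:1007.1694.

[9] A. N. Rybko and A. L. Stolyar, "Ergodicity of stochastic processes describing the operation of open queueing networks," *Probl. Inf. Transm.*, 1992.

[10] V. D. Blondel, O. Bournez, P. Koiran and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *J. Comput. Syst. Sci.*, 2001.

[11] M. Korda, "Lyapunov stability of polynomial vector fields is undecidable," arXiv:2609.22058.

[12] I. O. Shevchenko, J. Liu and X. Liu, "Global asymptotic stability of homogeneous polynomial vector fields is undecidable," arXiv:2610.12434.

[13] B. Baeumer and C. Kresin, "Undecidability of stationarity for signed ReLU Hawkes processes," arXiv:2612.04766.

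[14] P. K. Hooper, "The undecidability of the Turing machine immortality problem," *J. Symb. Logic*, 1966.

[15] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," *J. Comput. Syst. Sci.*, 1995.

[16] M. L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

## Appendix

### A. Proof of Lemmas 1 and 2

The *drift* of a function of the state is its time derivative in the ODE model, and the generator applied to it in the packet model. Call a function *small* on $J$ if it is usually $O(h)$.

**Lemma 6.** *Let $Y\ge0$ be one of the $O(1)$-Lipschitz functions used below, with its threshold $\theta=O(h)$. Suppose that usually on $J=[s,t)$, the drift of $Y$ is at most $-1$ whenever $Y\ge\theta$. Then*
$$Y(t)\le(Y(s)-|J|/4)^++O(E).$$
*If $Y(s)=O(E)$, then usually $Y<\theta+h$.*

*Proof.* In the ODE model let $f(y)=(y-\theta)^+$. In the packet model let
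$$f(y)=\kappa^{-1}\log\big(1+e^{\kappa(y-\theta-h)}\big).$$
The latter satisfies $f''\le\kappa f'$ and $f'(y+a)\le e^{\kappa|a|}f'(y)$. Jumps and rates are $O(1)$, so Taylor's formula bounds the drift of $f(Y)$ by $f'(Y)(\text{drift of }Y+O(\kappa))$. Choose $\kappa$ so that this $O(\kappa)$ term is at most $1/2$.

We have $0\le f'\le1$ everywhere, $f'\ge1/2$ above $\theta+h$, and $f'\le\delta$ below $\theta$. In either model, integration gives, for $s\le s'\le t$,
$$f(Y(t))-f(Y(s'))\le-\tfrac14\big|\{t'\in[s',t):Y(t')\ge\theta+h\}\big|+O(E).$$
Also $f(y)=y+O(E)$ for $y\ge0$. Taking $s'=s$ proves the second claim. For the first, let $s'$ begin the maximal final subinterval on which $Y\ge\theta+h$. ∎

Only finitely many thresholds occur below, and all are $O(h)$ independently of $K$. We choose $K$ so that each $O(h)$ bound used is less than $B-1$. Every internal backlog is $O(E)$ at all times, as the second claim of Lemma 6 requires.

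*Targets.* A target's backlog in $V$ has drift at most $w-(w+1)=-1$ whenever it is at least $1$. Hence all target backlogs at internal nodes are small on $[0,T]$.

*Proof of Lemma 2.* The route of $v$ through an input $\gamma$ takes at most $w_{v\gamma}(|J|-\sigma_\gamma(J))+O(E)$ from its source. Equality holds up to $O(E)$ if $v$ is high. Summing over the inputs gives (a).

For (b), take $\theta=O(h)$ to be one more than the usual bound on target backlogs. Usually, whenever $x_v\ge\theta$, all routes through silent inputs run at full entry capacity. The drift of $x_v$ is then at most $1-d_v\le-1$. Lemma 6 gives the stated bound, and a second application from time $s+4x_v(s)$ shows that $v$ is low. Here we choose $c_0$ so that $c_0h\ge\theta+h$. ∎

*Proof of Lemma 1.* Let $a$ and $a'$ be the driver's backlogs in $U$ and $V$, and let $p$ be the inhibitor's backlog in $U$. Let $g\le2$ be the driver's rate from $U$ to $V$, and let $g'\le1$ be its exit rate.

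(a) Put $Y=(2B-p)+3a+2a'$. Since the inhibitor is high, the drift is at most
$$1-16\beta_U+12\beta_U-g-2g'.$$
This is at most $-1$ if $\beta_U=1$ or $a'\ge1$. Otherwise $a+p>2B-1$ and $a'<1$, so $Y<4a+3$. If $Y\ge11$, then $a>a'+1$. Target backlogs are small, so usually $g=2$, and again the drift is at most $-1$.

Thus $Y$ is small. In particular $a'$ is small, so the gate is silent. Also, usually $p\ge1$, so the inhibitor's route carries $|J|+O(E)$. Its entry capacity is $16$, which gives $\int_J\beta_U\,dt=|J|/16+O(E)$. A high driver therefore sends $|J|/4+O(E)$.

(b) Put $\theta_0=c_0h$ and $Y=2(a-\theta_0)^++(a'-\theta_0)^+$. Usually the driver's source backlog is at most $\theta_0$. At such times the backpressure rule prevents entries into $U$ from increasing $Y$. Transfers from $U$ to $V$ never increase $Y$.

Suppose $Y\ge5$. If $a'\ge\theta_0+1$, exits contribute drift $-1$. Otherwise $a>\theta_0+2>a'+1$, and usually $\beta_V=1$, so transfers contribute at most $-2$. Hence $Y$ and $a'$ are small, and the gate is silent.

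(c) If the inhibitor is low, then usually $p$ has drift $-1$ whenever $p\ge c_0h+1$. Thus $p$ is small. If there is no inhibitor, $p=0$.

Put $Y=(2B-a)+3(B-a')$. Its drift is at most $3-4\beta_U-2g$. This is at most $-1$ if $\beta_U=1$ or $g=2$. In the remaining case, usually
$$a>2B-1-p\ge a'+1.$$
Then $g<2$ forces $\beta_V<1$, so usually $a'\ge B-O(h)$ and $Y=O(h)$. By Lemma 6, $Y$ is small.

It follows that usually $g'=1$ and $g=2\beta_V$. Flow conservation gives the driver's flow $|J|+O(E)$ and $\int_J\beta_V\,dt=|J|/2+O(E)$. The same argument applies to every subinterval.

(d) While $X_1^0$ is high, the timer node is a birth–death chain on $\{0,\dots,b\}$ with rates $1$ and $4$. Define $\varphi(0)=0$ and
$$\varphi(k+1)-\varphi(k)=-\eta(4^{k+1}-1)/3,\qquad 0\le k<b.$$
These increments have absolute value at most $1/4$. Direct substitution shows that the drift of $\varphi$ is $\mathbf 1\{k=b\}-\eta$. The node is therefore full for time $\eta|J|+O(E)$, which gives the stated flow. ∎

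### B. Proof of Lemma 4

This is a multi-stack version of Hooper's recursion [14]. The machine has two counter stacks, a history stack, a call stack, and two budget stacks $\mathsf S,\mathsf S'$. A counter is stored in unary above a marker $\#$. Four routines take a bounded number of steps each.

- **Open** pushes $\#$ on both counter stacks, $1^m$ on the first, and the initial state of $M$ on the history stack.
- **Step** executes one instruction of $M$ from the state on top of the history stack. It pushes a record of the new state and the counter change. It stops the machine if the new state is halting.
- **Undo** pops one record and reverses its counter change.
- **Close** reverses Open.

Any unexpected symbol stops the machine. The procedure $\mathrm{Run}(\mathsf S,\mathsf S')$ is as follows.

1. Open, and push $\#$ on $\mathsf S'$.
2. While the top of $\mathsf S$ is $1$: call $\mathrm{Run}(\mathsf S',\mathsf S)$, pop $\mathsf S$, push $1$ on $\mathsf S'$, and Step.
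3. While the top of $\mathsf S'$ is $1$: pop $\mathsf S'$, Undo, call $\mathrm{Run}(\mathsf S',\mathsf S)$, and push $1$ on $\mathsf S$.
4. Pop $\#$ from $\mathsf S'$, Close, and return.

The main program repeats forever: call $\mathrm{Run}(\mathsf S',\mathsf S)$, then push $1$ on $\mathsf S'$. Return addresses are kept on the call stack. One control bit records the roles of the budget stacks and flips at every call and return.

Write $|\mathsf S|$ for the number of leading ones, which may be infinite. The *budget* of a call is this number for its first argument. Put $H=H(m)$.

A call with budget $k<H$ makes inner calls with budgets $0,\dots,k-1$ and then $k-1,\dots,0$. By induction it returns, in a time bounded in terms of $k$, with all stacks restored. It pops only its budget symbols and symbols pushed during the call.

If $H<\infty$, a call with budget at least $H$ completes inner calls with budgets $0,\dots,H-1$. It then stops at its $H$-th Step, within a time bounded in terms of $H$. From the start configuration this is the only way to stop, which proves (a).

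For (b), start from any configuration. Every newly issued call either stops or returns with its stacks restored, within bounded time. It stops if its budget is at least $H$. In each loop, successive budgets increase by one each time or decrease by one each time. So a loop issues at most $H+1$ calls before it ends or the machine stops.

Within bounded time, therefore, the machine stops or returns to an address from the initial call stack. The same holds after each such return, so it remains to bound their number.

Suppose such a return occurs with $|\mathsf S|=k$. The caller resumes with $|\mathsf S'|=k$. The main program never returns, so assume the caller is Run. If $k>H$, its next call has budget at least $k-1\ge H$, and the machine stops. Otherwise, whether it resumes in line 2 or line 3, it either stops or returns with $|\mathsf S|\ge k+1$. Hence there are at most $H+2$ such returns, which proves (b). ∎
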